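# Pareto Regret Analyses under Attacks on a Subset of the Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-objective multi-armed bandits in which an attacker sees the pulled arm and then corrupts some, but not all, of the objectives. The player knows neither the attacked objectives nor the attack budget $C$. With a single objective, a budget comparable to the attack-free regret forces linear regret. We show that one honest objective removes this barrier for the general Pareto regret of Xu and Klabjan. A single algorithm has regret $\tilde O(\sqrt T+\min\{CT^{1/4},\sqrt{CT}\})$ for every $C$. With at least three arms and at least half of the objectives open to attack, this is optimal up to logarithmic factors among bounds that are concave in $C$ and equal $\tilde O(\sqrt T)$ at $C=0$.

For the stochastic Pareto regret of Drugan and Nowé, we determine which functions of $C$ can accompany logarithmic regret, for every number of arms, objectives and attacked objectives. The optimal dependence is constant, linear, exponential, or a compositional root of the exponential. With three arms and two objectives, it is half-exponential.

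## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly pulls one of $K$ arms and observes its reward. In a multi-objective multi-armed bandit (MO-MAB), the reward has $D$ coordinates, called objectives, and arms are compared by Pareto dominance.

We consider two regrets based on this order. The stochastic Pareto regret $R_T$ of Drugan and Nowé (2013) adds up the distances of the pulled arms from the Pareto front. The general Pareto regret $R'_T$ of Xu and Klabjan (2023) first adds up the rewards and then measures the distance of the total from the front.

Xu and Klabjan show that optimizing any one objective controls $R'_T$. They also construct an attack of logarithmic cost that causes linear regret for Pareto UCB. Their attacker changes all $D$ objectives. In applications, some objectives are harder to falsify than others. An attacker may be able to fabricate clicks but not purchases, and the player may not know which measurements are exposed. This leads to our question: **does an honest objective protect a player who cannot identify it?**

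The obvious defenses fail. If $f$ objectives are attacked, a randomly chosen objective is corrupted with probability $f/D$. Alternating between objectives can give linear $R'_T$ even without an attack. For example, with means $(1,0)$, $(0,1)$ and $(0.6,0.6)$, it earns the dominated average $(0.5,0.5)$. Voting is also problematic, since the honest objective may be outnumbered and objectives may legitimately disagree.

We show that the answer depends on the regret. For $R'_T$, one honest objective is enough for any number of arms. Our algorithm MO-AC has regret $\tilde O(\sqrt T)$ without an attack and sublinear regret under every budget $C=o(T/\log T)$. Another tuning gives regret $O(\log^5T+C\log^2T)$ on each fixed instance with a unique best arm in some honest objective. Neither guarantee is possible in MAB. A lower bound shows that the worst-case dependence on $C$ and $T$ is optimal among concave bounds when $K\ge3$ and $f\ge D/2$.

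For $R_T$, the answer is governed by $L=\lceil D/f\rceil$. The budget is irrelevant when $K<L$ and enters linearly when $K=L$. When $K>L$, regret of order $\log T+\phi(C)$ is attainable exactly when $\phi$, composed $\lceil L/(K-L)\rceil$ times, grows at least exponentially, up to constant rescalings. Our algorithm MO-MG attains all such bounds.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the upper and lower bounds. All proofs are in the Appendix.

## 2 Literature Review

Jun et al. (2018) introduced logarithmic-cost attacks on UCB, and Zuo (2024) determined the cost of attacking UCB and Thompson sampling nearly exactly. The vulnerability is not specific to these algorithms. An attacker who sees the pulled arm can force linear regret with a budget of the order of the attack-free regret (Liu and Shroff, 2019; He et al., 2022; Rangi et al., 2022).

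Existing defenses therefore need something extra. One option is an attacker who moves before seeing the arm (Lykouris et al., 2018; Gupta et al., 2019). Others are a known bound on the budget (He et al., 2022), verified rewards (Rangi et al., 2022), or a competitive ratio in place of regret (Zuo, 2024). Bogunovic et al. (2021) obtain robustness in linear bandits from diverse contexts, which supply exploration for free. MO-AC is similar in spirit, but its free exploration comes from disagreement between objectives.

In MO-MAB, the closest work is the attack analysis of Xu and Klabjan (2023). Korkmaz et al. (2022) identify Pareto sets from contaminated samples, and Shi (2026) studies corruption and verification for scalarized regret with several agents. Guan and Xu (2026a,b) ask whether an unknown easy objective reduces Pareto regret. We are not aware of earlier Pareto regret bounds that exploit an unknown honest objective.

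We borrow several ideas. Widening confidence intervals by a budget guess is standard (Lykouris et al., 2018). Our lower bounds hide a good arm that is rarely pulled, as in the scalar attacks above. The number $L$ is the Nakamura number of the voting rule with quota $D-f$, and the cyclic profiles behind it are classical (Nakamura, 1979; Greenberg, 1979). Our use of Helly's theorem follows the safe area of Byzantine vector consensus (Mendes and Herlihy, 2013; Vaidya and Garg, 2013).

## 3 Preliminaries

### 3.1 Notation

There are $K\ge2$ arms, $D\ge2$ objectives and a known horizon $T\ge K$. The rewards $r^{i,t}\in[0,1]^D$ are i.i.d. over time, with means $\mu^i$. The player, Bob, pulls arm $a_t$ in round $t$. We write $N_i$ for the number of pulls of arm $i$, either so far or in total according to context.

The attacker, Alice, fixes a set $B$ of at most $f$ objectives, where $1\le f\le D-1$. The other objectives are *honest*. After seeing the history, $a_t$ and $r^{a_t,t}$, she shows Bob a vector $\tilde r^t\in[0,1]^D$ that agrees with $r^{a_t,t}$ outside $B$. She has budget $C$ if, almost surely,
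$$\sum_{t=1}^T\|\tilde r^t-r^{a_t,t}\|_\infty\le C.$$
Bob knows $f$, but neither $B$ nor $C$.

Let $\hat\mu^i(n)$ be the average of the first $n$ vectors shown for arm $i$. Put
$$\ell=\lceil\log_2(2KDT)\rceil,\qquad L=\lceil D/f\rceil,\qquad m^*=\Big\lceil\frac{L}{K-L}\Big\rceil\ \text{ when }K>L.$$
The notation $\tilde O$ hides factors polynomial in $K$ and $\ell$.

### 3.2 Pareto Optimality and Regret

For a vector $x$ and a finite set $O$, define
$$Dist(x,O)=\Big[\max_{\sigma\in O}\min_d(\sigma_d-x_d)\Big]_+ .$$
This is the smallest nonnegative uniform shift after which no member of $O$ exceeds $x$ in every objective. It is the everywhere-defined form of Xu and Klabjan's distance given by Guan and Xu (2026b). Replacing $O$ by its Pareto front does not change it.

With $\Delta_i=Dist(\mu^i,\{\mu^1,\dots,\mu^K\})$, the two regrets are
$$R_T=\sum_iN_i\Delta_i,\qquad R'_T=\Big[\max_i\min_d\sum_{t=1}^T\big(r_d^{i,t}-r_d^{a_t,t}\big)\Big]_+ .$$
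Both use the true rewards. Replacing each $r^{a_t,t}$ by $\tilde r^t$ would change $R'_T$ by at most $C$.

## 4 Upper Bounds on Pareto Regret

### 4.1 Results on General Pareto Regret

The defense rests on a dichotomy. If one arm looks nearly best in every objective, then it is nearly best in the honest one, so it is safe to play. If no such arm exists, Bob can mix arms so that he strictly beats each arm in some objective. This surplus pays for further sampling, which makes Alice's lies expensive.

The mixture must also stay nearly best in every objective, in case Alice can afford to keep lying. The next lemma finds suitable arms. For vectors $\nu^1,\dots,\nu^K$ and a nonempty set $H$ of objectives, define the *conflict*
$$W=\min_a\ \max_{i,\ d\in H}(\nu^i_d-\nu^a_d).$$

**Lemma 4.1.** *Let $\gamma>0$ and $W\le2K\gamma$. There is a nonempty set $S$ of arms such that, with $s_d=\min_{a\in S}\nu^a_d$:*

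*(a) $\nu^a_d\le s_d+K\gamma$ for all $a\in S$ and $d\in H$;*

*(b) $\nu^i_d\le s_d+3K\gamma$ for all arms $i$ and $d\in H$;*

*(c) $\max_{d\in H}(s_d-\nu^i_d)\ge\gamma$ for all $i\notin S$;*

*(d) if $W=2K\gamma$, some $b\notin S$ and $d^*\in H$ satisfy $\nu^b_{d^*}\ge\max_{a\in S}\nu^a_{d^*}+K\gamma$.*

**Algorithm 1: Audit and Commit (MO-AC).** The input is $\gamma_0\in[T^{-1/4},1]$.

1. **Pilot.** Pull every arm $n_0=\lceil1024\ell^3/\gamma_0^2\rceil$ times. Set $\nu^i=\hat\mu^i(n_0)$ and $H=\{1,\dots,D\}$.
2. **Plan.** Compute $W$ from $\nu$ and $H$.
   - If $W\ge2K\gamma_0$, the plan is *wide*. Set $\gamma=W/(2K)$ and $G=\gamma^2T/(2048K)$. Take $S,b,d^*$ from Lemma 4.1.
   - Otherwise the plan is *narrow*. Set $\gamma=\gamma_0$ and $G=1/(2048K\gamma_0^2)$. Take $S$ from Lemma 4.1 and any $d^*\in H$. There is no arm $b$.

   Set $\delta_i=\gamma$ for $i\in S\cup\{b\}$, and $\delta_i=\max_{d\in H}(s_d-\nu^i_d)$ for the other arms.
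3. **Audit.** For $n=n_0,2n_0,4n_0,\dots$, as long as $n\gamma<16G$, consider each arm $i$ with $n\delta_i<16G$. Pull it until it has at least $2n$ samples in total. If
$$|\hat\mu^i_d(2n)-\hat\mu^i_d(n)|>\gamma/(8\ell)$$
for some $d\in H$, delete $d$ from $H$ and return to Step 2.
4. **Commit.** If the plan is wide, pull $b$ another $\lfloor\gamma T/8\rfloor$ times. In each remaining round, pull an arm $a\in S$ maximizing
$$\hat\mu^a_{d^*}(N_a)+\sqrt{\ell/N_a}+G/N_a.$$

The algorithm stops after round $T$, and plays arbitrarily if $H$ becomes empty. It does not use $f$. The number $G$ is a guess of the budget that grows with the conflict Bob observes.

**Theorem 4.2.** *Let $\gamma_0=T^{-1/4}$. For every instance and every attack with budget $C$ that leaves an honest objective, MO-AC satisfies, with probability at least $1-1/T$,*
$$R'_T=O\Big(K\ell^3\sqrt T+K^2\min\big\{\ell CT^{1/4},\sqrt{\ell CT}\big\}\Big).$$

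If $C\le G$, the audit confirms the pilot estimates and the plan works as intended. If $C>G$, the honest objective limits the loss from the final plan to $O(K\gamma T)$, which is $\tilde O(\sqrt{CT})$.

**Theorem 4.3.** *Suppose that, in some honest objective, one arm's mean exceeds all the others by at least $4K\gamma_0$. With probability at least $1-1/T$, MO-AC satisfies*
$$R'_T=O\big(K\ell^3\gamma_0^{-2}+\gamma_0^{-3}+K^2\ell C/\gamma_0\big).$$

The constants in both theorems are absolute. With $\gamma_0=1/\log T$, the hypothesis of Theorem 4.3 holds for large $T$ whenever some honest objective has a unique best arm. The regret is then $O(\log^5T+C\log^2T)$.

### 4.2 Results on Stochastic Pareto Regret

Under $R_T$, each pull of a dominated arm is charged separately, so there is no surplus to spend. Honest objectives instead let Bob use several budget guesses at once and pay only for the smallest valid one.

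**Algorithm 2: Multiple Guesses (MO-MG).** The input is $0\le G_1\le\dots\le G_m$. Set $G_0=0$ and pull every arm once. In each later round:

1. For $0\le k\le m$, compute
$$U^a_d(k)=\hat\mu^a_d(N_a)+\sqrt{\ell/N_a}+G_k/N_a.$$
2. Say that $i$ *blocks* $a$ at level $k\ge1$ if both of the following hold:
   - $U^i_d(k)>U^a_d(k)$ for every $d$;
   - $U^i_d(0)>U^a_d(k)$ for at least $D-f$ objectives $d$.
3. Pull an arm that is not blocked at any level.

**Lemma 4.4.** *If $K\le L$, or if $K>L$ and $m\le m^*$, an unblocked arm always exists.*

**Theorem 4.5.** *Under the condition of Lemma 4.4, if $C\le G_k$ for some $1\le k\le m$, then with probability at least $1-1/T$, MO-MG satisfies*
$$R_T\le\sum_{a:\Delta_a>0}\Big(1+\frac{16\ell}{\Delta_a}+4G_k\Big).$$

When $K=L$, Bob can use all the guesses $1,2,4,\dots,2^{\lceil\log_2T\rceil}$. Since Alice cannot spend more than $T$, this gives regret $O(\log T+C)$.

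### 4.3 Unlimited Budgets

**Theorem 4.6.** *Let $K<L$, or equivalently $fK<D$. Each of the following bounds is attained by some algorithm with probability at least $1-1/T$, whatever the budget:*
$$R_T\le\sum_{a:\Delta_a>0}(1+4\ell/\Delta_a),\qquad R'_T\le18K\sqrt{K\ell T}.$$

## 5 Lower Bounds on Pareto Regret

All results in this section apply to randomized algorithms.

### 5.1 Results on General Pareto Regret

**Theorem 5.1.** *Let $K\ge3$, $f\ge D/2$ and $1\le\rho\le T/8$. Suppose an algorithm satisfies $E[R'_T]\le g(C)$ for all instances, budgets and attacks, where $g:[0,\infty)\to[0,\infty)$ is concave and $g(0)\le\rho$. Then, for $0\le C\le T$,*
$$g(C)\ge\frac1{256\ell}\min\Big\{C\sqrt{\frac T{8\rho}},\ \sqrt{CT}\Big\}.$$

The bound of Theorem 4.2 is concave and has $\rho=\tilde O(\sqrt T)$. For fixed $K$, both of its budget-dependent terms are therefore optimal among such bounds, up to logarithmic factors. Its $\sqrt T$ term is already necessary when all objectives coincide (Auer et al., 2002). In particular, a uniform bound $\tilde O(\sqrt T+C)$ is impossible in this regime.

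### 5.2 Results on Stochastic Pareto Regret

Write $F^{\circ k}$ for the $k$-fold composition of a function $F$.

**Theorem 5.2.** *Let $K>L$. There are $L+1$ instances, independent of $T$, with the following property. For any algorithm, let $g(C)$ be the supremum of $E[R_T]$ over these instances and all attacks with budget $C$. Then $F=4KL\,g$ satisfies*
$$F^{\circ(m^*+1)}(0)\ge T/K.$$

If $K\ge2L$, then $m^*=1$, and a budget proportional to the attack-free regret forces linear $R_T$. This happens already with four arms and two objectives, where Theorem 4.2 still protects $R'_T$.

Theorems 4.5 and 5.2 match for every $K>L$. To state this, let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\phi(x)\ge x$, and put $\phi_c(x)=c\,\phi(cx)$. Call $\phi$ *attainable* if there is an algorithm such that, for each instance, some $c\ge1$ gives
$$E[R_T]\le c\log T+\phi_c(C)$$
for all horizons, budgets and attacks.

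**Theorem 5.3.** *Let $K>L$.*

*(i) The function $\phi$ is attainable if and only if, for some $c\ge1$, we have $\phi_c^{\circ m^*}(x)\ge e^x$ for all large $x$.*

*(ii) For $\alpha\ge0$, some algorithm has $E[R_T]=O(\log T+CT^\alpha)$, with an instance-dependent constant, if and only if $\alpha\ge1/m^*$.*

For $K=3$, $D=2$ and $f=1$, we have $m^*=2$. An increasing half-exponential function, meaning one with $\phi(\phi(x))=e^x$ (Kneser, 1950), is therefore attainable. No polynomial or quasi-polynomial function is attainable, since these growth classes are closed under composition. More generally, $f=1$ and $K=D+1$ give the $D$-th compositional root of the exponential.

### 5.3 Unlimited Budgets

**Theorem 5.4.** *Let $K\ge L$. For every algorithm and every $C\le T$, some instance and attack with budget $C$ give $E[R_T]\ge\lfloor C\rfloor/(2KL)$. Also, some instance and attack with budget $T$ give $E[R'_T]\ge T/(L(2L)^L)$.*

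Thus the threshold in Theorem 4.6 is exact for both regrets, and the linear dependence of $R_T$ on $C$ at $K=L$ cannot be improved.

## 6 Conclusion

The two Pareto regrets respond very differently to an attack on some of the objectives. One unidentified honest objective always protects $R'_T$ against budgets $o(T/\log T)$. For $R_T$, the protection weakens as arms are added and disappears at $K=2L$. Table 1 summarizes the results.

| Arms | Optimal dependence of $R_T$ on $C$, added to $\log T$ | Worst-case upper bound on $R'_T$ |
|---|---|---|
| $K<L$ | none | $\tilde O(\sqrt T)$ |
| $K=L$ | linear | $\tilde O(\sqrt T+\min\{CT^{1/4},\sqrt{CT}\})$ |
| $L<K<2L$ | $m^*$-th compositional root of $\exp$ | as for $K=L$ |
| $K\ge2L$ | exponential | as for $K=L$ |

*Table 1: Regret under an unknown budget, with $L=\lceil D/f\rceil$.*

We have not optimized the factors of $K$ and $\ell$. The best dependence of $R'_T$ on $C$ remains open when $f<D/2$ and $K\ge L$. Our upper bounds use a known horizon, and they do not cover the Pareto pseudo regret, in which the expectation is taken before the distance.

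## Appendix

### A.1 Proofs of the results in Section 4

Let $\mathcal E$ be the event that the following hold for every arm $i$ and objective $d$:

- for every $n\le N_i$, the average of the first $n$ true rewards collected from $i$ is within $\sqrt{\ell/n}$ of $\mu^i_d$;
- $|\sum_{t\le T}r^{i,t}_d-T\mu^i_d|\le\sqrt{\ell T}$.

The successive true rewards collected from an arm are i.i.d., because $a_t$ is chosen before the rewards of round $t$ are drawn. Hoeffding's inequality and a union bound give $P(\mathcal E^c)\le4KDTe^{-2\ell}\le1/T$. All regret bounds in this subsection are proved on $\mathcal E$. On this event,
$$|\hat\mu^i_d(n)-\mu^i_d|\le\sqrt{\ell/n}+\mathbb 1\{d\in B\}\,C/n.\tag{1}$$
Put $x^i_d=\sum_t(\mu^i_d-\mu^{a_t}_d)$. Since $\sum_a\sqrt{N_a}\le\sqrt{KT}$, we also have
$$R'_T\le\Big[\max_i\min_dx^i_d+2\sqrt{K\ell T}\Big]_+.\tag{2}$$

#### A.1.1 Proof of Lemma 4.1

Let $a_0$ attain the minimum defining $W$. For each $d\in H$, start from $\theta_d=\nu^{a_0}_d$. While some $\nu^i_d$ lies in $(\theta_d-\gamma,\theta_d)$, lower $\theta_d$ to that value. There are fewer than $K$ steps, so at the end
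$$\theta_d\ge\nu^{a_0}_d-K\gamma\ge\max_i\nu^i_d-3K\gamma.$$
Let $S=\{i:\nu^i_d\ge\theta_d\text{ for all }d\in H\}$. This set contains $a_0$ and satisfies (b). Every arm outside it has $\nu^i_d\le\theta_d-\gamma$ for some $d\in H$, which gives (c).

Next, whenever the sorted values $\{\nu^a_d:a\in S\}$ for some $d\in H$ have a consecutive gap of at least $\gamma$, remove the arms below that gap. The set stays nonempty and no $s_d$ decreases. Each removed arm is at least $\gamma$ below the new $s_d$. Hence (b) and (c) are preserved, and (a) holds once no such gap remains.

For (d), take any $a\in S$. By the definition of $W$, some $b$ and $d^*\in H$ satisfy
$$\nu^b_{d^*}\ge\nu^a_{d^*}+2K\gamma\ge s_{d^*}+2K\gamma.$$
Now apply (a). ∎

#### A.1.2 Proofs of Theorems 4.2 and 4.3

If $Kn_0>T/2$, both theorems follow from $R'_T\le T<2Kn_0$. Assume $Kn_0\le T/2$. Every plan satisfies
$$\gamma_0\le\gamma\le1,\qquad\delta_i\ge\gamma,\qquad G\le\frac{\gamma^2T}{2048K},\qquad\sqrt{\ell/n_0}\le\frac{\gamma}{32\ell}.\tag{3}$$
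A wide plan also has $K\gamma\le1/2$.

No audit takes an arm beyond $32G/\gamma\le T/(64K)$ samples. The pilot, all audits and the extra pulls of $b$ therefore use at most $T/2+T/64+T/8<T$ rounds.

**Step 1: failed audits.** By (1) and (3), for $n\ge n_0$,
$$|\hat\mu^i_d(2n)-\hat\mu^i_d(n)|\le\frac\gamma{16\ell}+\mathbb 1\{d\in B\}\frac{3C}{2n}.$$
An honest objective is therefore never deleted. Each failure shrinks $H$, so some plan eventually passes its audit.

If an audit fails at level $n$, the display gives $2n<48\ell C/\gamma$. The audit rule also gives $2n<32G/\gamma\le\gamma T/(64K)$. Multiplying these bounds yields $2n\le\sqrt{\ell CT/K}$. That audit takes no arm beyond $2n$ samples.

Let $M$ be the number of rounds before the final plan is made. Since samples are reused across audits,
$$Kn_0\le M\le Kn_0+\min\big\{48K\ell C/\gamma_0,\ \sqrt{K\ell CT}\big\}.\tag{4}$$

From now on, all parameters refer to the final plan. Its audit pulls arm $i$ at most $32G/\delta_i$ times. The audit and the extra pulls of $b$ thus take at most $\gamma T/64+\gamma T/8\le\gamma T/6$ rounds. Call the subsequent rounds *index rounds*.

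**Step 2: a bound for every budget.** Let $h$ be honest, so that $h\in H$. By Lemma 4.1(b), (1) and (3),
$$\max_i\mu^i_h-\mu^a_h\le(3K+1/16)\gamma\qquad\text{for all }a\in S.\tag{5}$$
Hence, for every $i$,
$$x^i_h\le M+\gamma T/6+(3K+1/16)\gamma T\le M+4K\gamma T.$$
Moreover, $2\sqrt{K\ell T}\le K\gamma T+\ell/\gamma\le K\gamma T+M$. By (2),
$$R'_T\le2M+5K\gamma T.\tag{6}$$

**Step 3: the case $C\le G$.** Let $n_i$ be the smallest number of the form $2^jn_0$, $j\ge0$, with $n_i\delta_i\ge16G$. Arm $i$ passed all tests between $n_0$ and $n_i$, and there are at most $\ell$ of them. For $d\in H$, it follows that
$$|\nu^i_d-\mu^i_d|\le\frac\gamma8+\sqrt{\frac\ell{n_i}}+\frac C{n_i}\le\frac\gamma8+\frac\gamma{32}+\frac{\delta_i}{16}\le\frac{\delta_i}4.\tag{7}$$

First let $i\notin S$. Some $d\in H$ has $s_d-\nu^i_d\ge\delta_i$, by the definition of $\delta_i$ or, for $i=b$, by Lemma 4.1(c). By (7), every $a\in S$ has
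$$\mu^a_d-\mu^i_d\ge\delta_i-\gamma/4-\delta_i/4\ge\gamma/2.$$
Each index round contributes at most $-\gamma/2$ to $x^i_d$, and each other round contributes at most $1$. Therefore
$$x^i_d\le\tfrac32(M+\gamma T/6)-\gamma T/2=\tfrac32M-\gamma T/4.\tag{8}$$

Now let $i\in S$ and put $\mu^*=\max_{a\in S}\mu^a_{d^*}$. We bound $x^i_{d^*}$ by $\sum_t(\mu^*-\mu^{a_t}_{d^*})$. The first $M$ rounds contribute at most $M$. The other rounds are of three kinds.

*Audit rounds.* Every arm $j$ has $\nu^j_{d^*}\ge s_{d^*}-\delta_j$, where for $j=b$ we use Lemma 4.1(d). By Lemma 4.1(a) and (7),
$$\mu^*-\mu^j_{d^*}\le(K+\tfrac14)\gamma+\tfrac54\delta_j\le2K\delta_j.$$
These rounds contribute at most $\sum_j2K\delta_j\cdot32G/\delta_j=64K^2G$.

*Index rounds.* By (1) and $C\le G$, every index is at least the corresponding mean. An arm $a$ selected when it has $n$ samples therefore satisfies
$$\mu^*-\mu^a_{d^*}\le2\sqrt{\ell/n}+2G/n.$$
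Apply this at its last selection. The arm is selected in at most $n+1-n_0\le n$ index rounds, which contribute at most $2\sqrt{\ell n}+2G$. The sum over arms is at most $2\sqrt{K\ell T}+K^2G$.

*Extra pulls of $b$.* In a wide plan, Lemma 4.1(d) and (7) give
$$\mu^b_{d^*}-\mu^*\ge K\gamma-\gamma/2\ge\tfrac34K\gamma.$$
These $\lfloor\gamma T/8\rfloor$ rounds contribute at most $1-\frac3{32}K\gamma^2T$.

For a narrow plan, the first two contributions together with (8) and (2) give
$$R'_T\le2M+65K^2G+4\sqrt{K\ell T}.\tag{9}$$
For a wide plan, we have $\frac3{32}-\frac{65}{2048}\ge\frac1{20}$ and $\gamma T/4\ge K\gamma^2T/20$. Hence
$$R'_T\le\Big[\tfrac32M+1+4\sqrt{K\ell T}-\frac{K\gamma^2T}{20}\Big]_+\le\tfrac32M+1+\frac{80\ell}{\gamma^2}\le2M.\tag{10}$$
The second inequality maximizes a quadratic in $\sqrt{KT}$. The third uses $1+80\ell/\gamma^2\le n_0\le M/2$.

**Step 4: Theorem 4.2.** With $\gamma_0=T^{-1/4}$, both kinds of plan have $G=\gamma^2T/(2048K)$. If $C\le G$, then (9) or (10) gives
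$$R'_T\le2M+K\sqrt T+4\sqrt{K\ell T}.$$
If $C>G$, then
$$\gamma T\le\min\big\{2048KC/\gamma_0,\ \sqrt{2048KCT}\big\},\tag{11}$$
and we use (6). In both cases, (4) completes the proof.

**Step 5: Theorem 4.3.** If the final plan is wide, use (10) when $C\le G$, and use (6) and (11) when $C>G$. The claim then follows from (4).

Suppose the plan is narrow. Let $h$ be the honest objective in the hypothesis, with best arm $i^*$. By (5), $S=\{i^*\}$. Bob therefore pulls other arms in at most $M+32KG/\gamma_0\le M+\gamma_0^{-3}$ rounds. For $i\ne i^*$, the event $\mathcal E$ gives
$$\sum_t(r^{i,t}_h-r^{i^*,t}_h)\le2\sqrt{\ell T}-\gamma_0T\le\ell/\gamma_0\le M.$$
Evaluating every arm in objective $h$ yields $R'_T\le2M+\gamma_0^{-3}$. Apply (4). ∎

#### A.1.3 Proof of Lemma 4.4

Suppose every arm $a$ is blocked by an arm $\pi(a)$ at a level $k(a)$. Put $V^a=U^a(k(a))$ and take a cycle of $\pi$. Call an edge $a\to\pi(a)$ a *descent* if $k(\pi(a))<k(a)$.

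Along an edge that is not a descent, the first blocking condition gives
$$V^{\pi(a)}_d\ge U^{\pi(a)}_d(k(a))>V^a_d\qquad\text{for every }d.$$
Along a descent, the second condition gives $V^{\pi(a)}_d\ge U^{\pi(a)}_d(0)>V^a_d$ for all but at most $f$ objectives. No coordinate can strictly increase all the way around a cycle. Hence there are at least $L$ descents.

Let $u$ be the number of other edges in the cycle. The level cannot always decrease, so $1\le u\le K-L$. In particular, $K>L$. The descents form at most $u$ runs, each of length at most $m-1$. Thus $(m-1)(K-L)\ge L$, which means $m>m^*$. This contradicts the hypothesis. ∎

#### A.1.4 Proof of Theorem 4.5

Let $\Delta_a>0$, and choose $i$ with $\mu^i_d\ge\mu^a_d+\Delta_a$ for all $d$. By (1) and $C\le G_k$, we have $U^i_d(k)\ge\mu^i_d$ for all $d$, and $U^i_d(0)\ge\mu^i_d$ for all honest $d$. Also,
$$U^a_d(k)\le\mu^a_d+2\sqrt{\ell/N_a}+2G_k/N_a.$$
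Hence $i$ blocks $a$ at level $k$ whenever $N_a>\max\{16\ell/\Delta_a^2,\ 4G_k/\Delta_a\}$. The final count exceeds this threshold by at most one. Multiply by $\Delta_a\le1$ and sum over $a$. ∎

#### A.1.5 Proof of Theorem 4.6

**The bound on $R_T$.** After one pull of each arm, let each objective $d$ vote for an arm maximizing $U^a_d(0)$. Pull an arm $a$ with the most votes. Since $D>fK$, it has more than $f$ votes, so one comes from an honest objective $h$. By (1),
$$\Delta_a\le\max_i\mu^i_h-\mu^a_h\le2\sqrt{\ell/N_a}.$$
An arm with $\Delta_a>0$ is thus pulled at most $1+4\ell/\Delta_a^2$ times.

**The bound on $R'_T$.** Bob runs phases $j=0,1,\dots$, starting with the set $A_0$ of all arms. In phase $j$, he pulls every arm of $A_j$ until it has $4^j$ samples. Put $\epsilon_j=2^{-j}\sqrt\ell$.

He maintains intervals $I^a_d$, initially $[0,1]$. After phase $j$, for $a\in A_j$, he intersects $I^a_d$ with $[\hat\mu^a_d(4^j)-\epsilon_j,\hat\mu^a_d(4^j)+\epsilon_j]$. If the intersection is empty, he keeps a single point of $I^a_d$ instead. The intervals are nonempty and nested, and the updated ones have length at most $2\epsilon_j$. For honest $d$, they contain $\mu^a_d$.

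After this update, let $V_j$ consist of the vectors $v\in\mathbb R^K$ with the following property. For every set $B'$ of at most $f$ objectives, there are a probability vector $w$ vanishing on $B'$, a real number $c$ and values $y^a_d\in I^a_d$ such that
$$v_a=c+\sum_dw_dy^a_d\qquad\text{for all arms }a.$$
These sets are nested.

To see that $V_j$ is nonempty, fix any values $y^a_d\in I^a_d$. Regard the $D$ vectors $y_d$ as points of $\mathbb R^K/\mathbb R\mathbf1$, a space of dimension $K-1$. Any $K$ of the sets $\operatorname{conv}\{y_d:d\notin B'\}$ share one of these points, because $fK<D$. Helly's theorem states that finitely many convex sets in dimension $K-1$ have a common point if every subfamily of at most $K$ does. A common point gives a member of $V_j$.

To form $A_{j+1}$, start from $A_j$. While some $v\in V_j$ has a gap greater than $4\epsilon_j$ between consecutive values on the remaining arms, remove the arms below the gap. Every $v\in V_j$ then has range at most $4(K-1)\epsilon_j$ on $A_{j+1}$.

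Fix an arm $i$. If it is removed after phase $p$, let $v\in V_p$ be the vector responsible. Otherwise let $p$ be the last completed phase and take any $v\in V_p$. Choose $w$ and $c$ for $B'=B$, and set $u_a=c+\sum_dw_d\mu^a_d$. Then $|u_a-v_a|\le2\epsilon_j$ whenever $j\le p$ and $a\in A_j$.

After $i$ is removed, every active arm $a$ therefore has $u_a\ge u_i$. If instead $i,a\in A_j$ with $j\ge1$, then $v\in V_{j-1}$ and
$$u_i-u_a\le4(K-1)\epsilon_{j-1}+4\epsilon_{j-1}=8K\epsilon_j.$$
The bound $u_i-u_a\le8K\epsilon_0$ is trivial. The $n$-th pull of an arm occurs in a phase with $\epsilon_j\le\sqrt{\ell/n}$. Hence
$$\min_dx^i_d\le\sum_t(u_i-u_{a_t})\le\sum_a\sum_{n\le N_a}8K\sqrt{\ell/n}\le16K\sqrt{K\ell T}.$$
Apply (2). ∎

### A.2 Proofs of the results in Section 5

Partition the objectives into $L$ nonempty blocks of size at most $f$. All rewards below are deterministic and constant within each block, so we write them as vectors with $L$ entries.

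We use the following coupling throughout. Fix a reference instance $\nu$ and Bob's random seed. Suppose the true instance differs from $\nu$ only in one block of one arm $i$. With budget $C$, Alice can display $\nu^i$ for the first $\lfloor C\rfloor$ pulls of $i$. The attacked run then coincides with the attack-free run on $\nu$ as long as $i$ has been pulled at most $C$ times. The counts $N_i$ below refer to this reference run.

#### A.2.1 Proof of Theorem 5.1

Here $L=2$. First suppose $8\rho\le C\le T$, and put $w=\frac14\sqrt{C/T}$. Take
$$\nu^1=(\tfrac12+w,\,0),\qquad\nu^2=(0,\,\tfrac12+w),\qquad\nu^i=(\tfrac12,\tfrac12)\quad(i\ge3).$$
Let $n=\min\{N_1,N_2\}$ and $N=\max\{N_1,N_2\}$. Comparison with arm 3 shows that the reference run has $R'_T\ge[n/2-wN]_+$. By Markov's inequality, the event
$$n/2-wN\le C/4\tag{12}$$
has probability at least $1-4\rho/C\ge1/2$.

Let $J$ be the least nonnegative integer with $n\le2^JC$. It takes at most $\ell$ values. After exchanging the first two arms and the two blocks if necessary, there is a fixed $j$ such that
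$$\mathcal A=\{(12)\text{ holds},\ N_1\le N_2,\ J=j\}$$
has probability at least $1/(4\ell)$.

On $\mathcal A$, we claim that
$$wT+N\ge2^j\sqrt{CT}/4.\tag{13}$$
For $j=0$, this follows from the definition of $w$. For $j\ge1$, we have $n>2^{j-1}C\ge C$. Then (12) gives $wN\ge n/4\ge2^{j-3}C$, so $N\ge2^{j-1}\sqrt{CT}$.

Now change the true reward of arm 1 to $(\frac12+w,1)$, and let Alice conceal the change with budget $2^jC$. On $\mathcal A$, the run coincides with the reference run, and $T-N_1\ge T/2$. In the first block, Bob's shortfall against arm 1 is
$$w(T-N_1)+N_2/2\ge(wT+N)/2.$$
In the second block, it is at least
$$(T-N_1)/4\ge T/8\ge(wT+N)/16.$$
By (13), $R'_T\ge2^j\sqrt{CT}/64$ on $\mathcal A$. Consequently,
$$g(2^jC)\ge2^j\sqrt{CT}/(256\ell).$$
Concavity and $g(0)\ge0$ give $g(2^jC)\le2^jg(C)$. This proves the theorem for $C\ge8\rho$. For $C<8\rho$, use $g(C)\ge\frac C{8\rho}g(8\rho)$. ∎

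#### A.2.2 Proof of Theorem 5.2

Let $\epsilon=1/(2L)$ and $m=m^*$. The reference instance has *main arms* $j=1,\dots,L$, with reward
$$\nu^j_k=\epsilon\big(1+2((k-j)\bmod L)\big)$$
in block $k$. Indices of main arms and blocks are read modulo $L$. Arm $j-1$ exceeds arm $j$ by $2\epsilon$ outside block $j-1$. In that block, arm $j$ has reward $1-\epsilon$.

For each $j\in\{1,\dots,L\}$ with $m\mid j-1$, add a *shadow arm* $\pi(j)$ with reward $\nu^{j-1}-\epsilon\mathbf1$. For the other main arms, set $\pi(j)=j-1$. This uses $\lceil L/m\rceil\le K-L$ shadow arms. Make any remaining arms copies of a shadow arm, and call them shadows too.

Give shadows depth $0$ and main arm $j$ depth $1+((j-1)\bmod m)$. All depths are at most $m$, and $\pi$ lowers the depth by one.

For each main arm $j$, form an alternative instance by raising block $j-1$ of arm $\pi(j)$ to $1$. In this instance, $\Delta_j\ge\epsilon$. These $L$ instances and $\nu$ form the family in the theorem.

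Each shadow $i$ has gap at least $\epsilon$ in $\nu$. Together with the coupling, this gives, for all $C\ge0$,
$$\epsilon E[N_i]\le g(0),\qquad\epsilon E\big[N_j\,\mathbb 1\{N_{\pi(j)}\le C\}\big]\le g(C).$$
Put $z_k=F^{\circ(k+1)}(0)$, where $F=(2K/\epsilon)g$. This sequence is nondecreasing, because $g$ is nonnegative and nondecreasing. For a shadow $i$ and a main arm $j$ of depth $k$, Markov's inequality gives
$$P(N_i>z_0)\le\frac1{2K},\qquad P\big(N_j>z_k,\ N_{\pi(j)}\le z_{k-1}\big)\le\frac1{2K}.$$
These bounds also hold when $z_0$ or $z_k$ is zero, since the corresponding expectation is then zero.

With probability at least $1/2$, none of these $K$ events occurs. By induction on depth, every arm of depth $k$ is then pulled at most $z_k$ times. Hence $T\le Kz_m$. ∎

#### A.2.3 Proof of Theorem 5.3

Write $m=m^*$.

**(i), sufficiency.** Run MO-MG with $G_1=\log T$ and $G_{k+1}=\phi_c(G_k)$ for $k<m$. These guesses are nondecreasing. For large $T$, the hypothesis gives $\phi_c(G_m)\ge T$. There are three cases.

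- If $C\le G_1$, Theorem 4.5 gives regret $O(\log T)$.
- If $G_k<C\le G_{k+1}$, then $G_{k+1}\le\phi_c(C)$. The regret is at most $O(\log T)+4K\phi_c(C)$.
- If $C>G_m$, the regret is at most $T\le\phi_c(C)$.

The failure event adds at most $1$ to the expectation. The finitely many small horizons are absorbed in the constant.

**(i), necessity.** Let $c$ be the largest of the attainability constants of the instances in Theorem 5.2. Then
$$F(x)\le4KLc\,\big(\log T+\phi(cx)\big).$$
Put $c_1=8KLc$. For large $T$, we have $F(0)\le c_1\log T$. For $x\ge\log T$, we have $F(x)\le\phi_{c_1}(x)$, because $\phi(cx)\ge x$. Monotonicity and Theorem 5.2 give
$$\phi_{c_1}^{\circ m}(c_1\log T)\ge T/K.$$
Taking $T=\lceil e^x\rceil$ yields $K\phi_{c_1}^{\circ m}(2c_1x)\ge e^x$ for large $x$.

With $c_2=2Kc_1^2$, we have $\phi_{c_2}(y)\ge K\phi_{c_1}(2c_1y)$ for all $y\ge0$. By induction,
$$\phi_{c_2}^{\circ m}(x)\ge K\phi_{c_1}^{\circ m}(2c_1x)\ge e^x.$$

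**(ii).** The guesses $G_k=T^{(k-1)/m}$ and the same three cases give regret $O(\log T+CT^{1/m})$. Conversely, regret $O(\log T+CT^\alpha)$ implies $F^{\circ(m+1)}(0)=O(T^{m\alpha}\log T)$. Theorem 5.2 then forces $\alpha\ge1/m$. ∎

#### A.2.4 Proof of Theorem 5.4

**The bound on $R_T$.** Use the instances from the proof of Theorem 5.2. When $K=L$, omit the shadows and set $\pi(j)=j-1$ for every $j$.

During the first $\lfloor C\rfloor$ rounds of the reference run, some arm is pulled at least $\lfloor C\rfloor/K$ times in expectation. If it is a shadow, it has gap at least $\epsilon$ in $\nu$. If it is a main arm, it has gap at least $\epsilon$ in its alternative instance, which Alice can conceal throughout these rounds. In either case, the expected regret is at least $\lfloor C\rfloor/(2KL)$.

**The bound on $R'_T$.** Give each arm a type $j\in\mathbb Z_L$, using every type. In the reference instance, an arm of type $j$ has reward $\frac12-\lambda^j_k$ in block $k$, where
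$$\lambda^j_k=(2L)^{((j-k)\bmod L)-L}.$$
Every run pulls some type at least $T/L$ times. Hence there is a fixed type $j$ for which this happens with probability at least $1/L$.

Choose an arm $i$ of type $j-1$ and raise its true reward in block $j$ to $1$. With budget $T$, Alice conceals this for the entire run. On the event above, Bob's shortfall against $i$ in block $j$ is at least $T/(2L)$.

In each block $k\ne j$, we have $\lambda^j_k=2L\lambda^{j-1}_k$. The shortfall there is therefore at least
$$\frac TL\lambda^j_k-T\lambda^{j-1}_k=T\lambda^{j-1}_k\ge T(2L)^{-L}.$$
Thus $E[R'_T]\ge T/(L(2L)^L)$. ∎
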